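# Guard-Width and a Conditional Dichotomy for Answer-Set Optimization on Dependency Graphs with Short Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the standard directed width measures of the dependency graph does not make Answer Set Programming (ASP) tractable. We ask which property of this graph does. We study minimum-weight answer sets of normal programs without constraints, and measure a dependency graph by its *guard-width*, the number of atoms needed to determine a bag of a tree decomposition. This measure is zero on acyclic graphs.

Consider any class of digraphs in each of which some disjoint cycles of polylogarithmic length meet all cycles. We prove that optimization on this class takes quasi-polynomial time if and only if its guard-width is polylogarithmic. The "only if" direction assumes that, for some $\varepsilon>0$ and all large $t$, 3-SAT on $t$ variables needs circuits of size $2^{t^\varepsilon}$. The class needs no closure property, and the hard programs live on the given graph, with one Boolean atom per vertex. The proof rests on an unconditional structure theorem that, up to factors polynomial in the cycle length and in the logarithm of the graph size, identifies three obstructions to small guard-width.

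## 1 Introduction

In Answer Set Programming (ASP), the solutions of a problem are described as the stable models of a logic program [13], and weights on atoms express which solutions are preferred. Reasoning is NP-hard already for normal programs [19]. Much work has therefore gone into structural restrictions that allow efficient algorithms. Examples are bounded treewidth [14], small feedback vertex sets [15], and small backdoors [10].

The dependency graph of a program is directed, which suggests using width measures for digraphs. Bliem, Ordyniak and Woltran [3] examined this idea. They showed that the $\Sigma_2^P$-hard programs of Eiter and Gottlob [9] have constant cycle-rank, directed treewidth, DAG-width and Kelly-width. Their positive results use the clique-width of the signed incidence graph instead. This leaves the question of which dependency graphs are the easy ones.

A candidate answer comes from databases and probabilistic reasoning. A large bag of a tree decomposition is harmless if a few variables determine all of it. This idea underlies functional treewidth [26] and Adler's width measures for functional dependencies [1]. Causal treewidth [7, 8] and joinwidth [11] exploit determinism in related ways. We call the version for dependency graphs *guard-width*. That small guard-width helps is a routine adaptation of this work. Our subject is the converse.

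Converses for arbitrary classes of graphs are known in two settings. Grohe [16] and Marx [20] treat constraint satisfaction with unbounded domains, where one vertex can carry many variables of a hard instance. For Boolean graphical models, Chandrasekaran, Srebro and Harsha [4] use grid minors, which Chekuri and Chuzhoy [5] showed to be polynomially large. There, every variable can be chosen freely. In a logic program, an atom carries a single bit, and outside the cycles this bit is a function of other atoms. A large grid minor then says nothing about hardness, and two signals cannot simply share a vertex.

We obtain two main results. They refer to the least $\sigma\geq2$ such that some disjoint cycles of length at most $\sigma$ meet all cycles of the digraph. We have $\sigma=2$ for programs that guess through two-atom loops and continue with acyclic definitions, and thus for the wiring of any Boolean circuit. The dependency graphs used for hardness in [3] also have $\sigma=2$.

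First, we prove a structure theorem (Theorem 2). For an absolute constant $c_0$, every $n$-vertex digraph of guard-width above $\sigma(k\log n)^{c_0}$ contains one of the following:

- a vertex that can read $k$ independent bits;
- disjoint trees, each carrying its own bit, whose contacts form a graph of treewidth at least $k$;
- a parity circuit that computes all pairwise sums of $k$ independent bits.

Second, each of these structures supports an NP-hard problem. Hence *every single* digraph of guard-width at least $(\sigma N\log n)^c$, for an absolute constant $c$, can express all planar independent set instances on $N$ vertices (Theorem 3). For arbitrary classes with polylogarithmic $\sigma$, we conclude that optimization for normal programs without constraints is quasi-polynomial exactly when the guard-width is polylogarithmic (Theorem 4). The reduction is non-uniform, so the lower bound assumes a circuit lower bound for 3-SAT. A polylogarithmic threshold of this kind also appears in the work of Kreutzer and Tazari [17] on treewidth. We know of no earlier such characterization for Boolean programs or circuits with prescribed directed wiring.

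## 2 Preliminaries

**Graphs.** Digraphs have no loops or parallel arcs, but may have cycles of length two. Paths and cycles in digraphs are directed, while connectivity refers to the underlying undirected graph. The *moral graph* of a digraph is the undirected graph in which each vertex forms a clique with its in-neighbours. Logarithms are binary unless written $\ln$.

We use standard facts on tree decompositions. Every clique lies in a bag, and every family of pairwise intersecting connected sets is met by a single bag. For every vertex set $W$, deleting a suitable bag leaves no component with more than half of $W$.

A graph with $p$ vertices and treewidth less than $k$ has at most $kp$ edges. For every $s\geq1$, it also has a set of at most $kp/s$ vertices whose deletion leaves components of size at most $s$. To find this set, repeatedly take a lowest node whose subtree holds more than $s$ remaining vertices, delete its bag, and set that subtree aside.

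We need two published results. The second is stated with all arcs reversed.

**Proposition 1** ([5, 25]). *There is a polynomial $f$ such that every graph of treewidth at least $f(g)$ has the $g\times g$ grid as a minor. A minor model of an $N$-vertex planar graph in a grid of side $O(N)$ can be computed in polynomial time.*

**Proposition 2** (confluent flows [6]). *Consider a digraph on at most $n$ vertices with a set of roots, which have no entering arcs, and a set of marked vertices. Suppose that a flow from the roots delivers one unit to every marked vertex, and that at most $\Lambda$ units visit any vertex. Then the marked vertices can be covered by disjoint out-trees starting at roots, each containing at most $\Lambda(1+\ln n)$ of them.*

**Complexity.** Quasi-polynomial time means time $2^{\log^{O(1)}m}$ on inputs of length $m$. Our dichotomy uses the following assumption.

> **(H)** There is an $\varepsilon>0$ such that, for all sufficiently large $t$, every circuit deciding 3-SAT on $t$ variables has size at least $2^{t^\varepsilon}$.

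We write $\alpha(\Gamma)$ for the independence number of a graph $\Gamma$. Computing it is NP-hard for planar graphs [12].

**Answer Set Programming.** In this paper, a *program* $\Pi$ is a set of normal rules

$$a\leftarrow b_1,\dots,b_l,\neg c_1,\dots,\neg c_m .$$

Its reduct $\Pi^M$ by a set $M$ of atoms drops the rules with some $c_i\in M$ and removes the negative literals from the others. The set $M$ is an *answer set* if it is the least model of $\Pi^M$. In an answer set, an atom is true exactly if the body of one of its rules is true.

Every rule has a head. Headless constraints would leave no trace in the dependency graph. They can be expressed by giving them a head of large weight.

**Graphical Representations of ASP.** A program is *over* a digraph $D$ if its atoms are the vertices of $D$ and each body atom of a rule is an in-neighbour of its head. In other words, its dependency graph is a subgraph of $D$. Our arcs run from body to head, opposite to those in [3].

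For a class $\mathcal C$ of digraphs, the problem $\mathrm{OPT}(\mathcal C)$ is as follows.

> *Instance:* A digraph $D\in\mathcal C$, a program over $D$, integer weights on the atoms, and an integer $\theta$.
>
> *Question:* Is there an answer set of total weight at most $\theta$?

Throughout, $n\geq2$ is the number of vertices of $D$. We let $\sigma(D)$ be the least $\sigma\geq 2$ such that some vertex-disjoint cycles of length at most $\sigma$ together meet every cycle of $D$. Any maximal family of disjoint cycles meets all cycles. So if $D$ is not acyclic, $\sigma(D)$ is at most the length of its longest cycle.

## 3 Guard-Width

For $S\subseteq V(D)$, let $U(S)$ be the set of vertices reachable in $D-S$ from a cycle of $D-S$. These are the atoms that may remain undetermined once the values on $S$ are known. An *$S$-component* is a component of the subgraph of the moral graph induced by $U(S)$.

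**Definition 1.** A set $S$ *guards* $X$ if $X\cap U(S)=\emptyset$. The *guard-width* $\mathrm{gw}(D)$ is the least $w$ such that the moral graph of $D$ has a tree decomposition in which each bag has a guard of size at most $w$.

Guard-width is zero on acyclic digraphs. It is at most the size of any feedback vertex set, and at most the treewidth of the moral graph plus one. It can be far smaller than both.

**Example 1.** Take a sequence of stages, each consisting of a 2-cycle that feeds an arbitrary acyclic digraph. One output vertex of each stage may have arcs into the next stage. Form a bag from each stage and the preceding output. That output and one vertex of the 2-cycle guard the bag, so the guard-width is at most two. Both the treewidth and the feedback vertex number are unbounded.

### Algorithms

Call $Z$ *balanced* for $W$ if every $Z$-component contains at most $|W|/2$ vertices of $W$. The next lemma adapts the separator recursion of Robertson and Seymour [23].

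**Lemma 1.** *Every vertex set has a balanced set of size at most $\mathrm{gw}(D)$. Conversely, if every vertex set has a balanced set of size at most $q$, then a tree decomposition with guards of size at most $3q+3$ can be computed in time $n^{O(q+1)}$.*

*Proof.* For the first claim, take the guard of a bag whose deletion leaves no component with more than half of the set.

For the second, start with the root bag $V(D)\setminus U(\emptyset)$, which has the empty guard. Process $(\emptyset,C)$ for each $\emptyset$-component $C$.

In general we process pairs $(S,C)$, where $|S|\leq2q+2$ and $C$ is an $S$-component. Find a balanced set for $S$ by exhaustive search, and add one vertex of $C$ to obtain a set $Z$ of size at most $q+1$. Put $S'=S\cup Z$ and create the bag

$$(C\setminus U(S'))\cup N(C),$$

where $N(C)$ is the neighbourhood of $C$ in the moral graph. This bag is guarded by $S'$.

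For each $S'$-component $C'\subseteq C$, let $K$ be the $Z$-component containing it, and put $S_1=Z\cup(S\cap K)$. Then $|S_1|\leq2q+2$. A cycle of $D-Z$ with a path in $D-Z$ from it to $K$ lies entirely in $K$, as does the path. Hence $U(S_1)\cap K=U(S')\cap K$, and $C'$ is an $S_1$-component. We process $(S_1,C')$ as a child.

The bag of the parent contains $N(C')$, so the result is a tree decomposition. Each non-root node introduces a new vertex, so there are at most $n+1$ nodes. ∎

**Theorem 1.** *The minimum weight of an answer set of a program over $D$ can be computed in time $n^{O(\mathrm{gw}(D))}$ times a polynomial in the input length.*

*Proof.* Give each atom a level in $\{1,\dots,n,\infty\}$ and require

$$\mathrm{lev}(a)=\min_r\bigl(1+\max\{\mathrm{lev}(b): b\text{ in the positive body of }r\}\bigr).$$

Here $r$ ranges over the rules for $a$ whose negated atoms all have level $\infty$, with $\max\emptyset=0$ and $\min\emptyset=\infty$. Let $M$ be the set of atoms of finite level. By induction, the equations say that $\mathrm{lev}(a)$ is the round in which $\Pi^M$ derives $a$. Solutions therefore correspond to answer sets.

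Apply Lemma 1 with $q=0,1,\dots$ until it succeeds. If $S$ is a guard, the vertices outside $S\cup U(S)$ induce an acyclic graph and have no in-neighbours in $U(S)$. Their levels can be computed from those on $S$. This gives at most $(n+1)^{|S|}$ candidate assignments for the bag, including the restrictions of all solutions. Each equation lies within a bag, so the usual dynamic program finds a cheapest consistent choice of candidates. ∎

## 4 Obstructions to Small Guard-Width

Fix disjoint cycles of length at most $\sigma=\sigma(D)$ that meet all cycles of $D$. We call them *source cycles*. Contract each to a vertex, called an *input*, and discard loops and duplicate arcs. The result is the *network* $G$.

Deleting the arcs that enter inputs leaves an acyclic digraph $G^\circ$. Fix a topological numbering of $G^\circ$ by $1,2,\dots$, and call the number of a vertex its *time*. The *span* of a path of $G^\circ$ is the interval between the times of its ends.

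A *fed path* is a path of $G^\circ$ that starts at an input, and a *linkage* is a set of disjoint fed paths. A *forest* is a set of disjoint out-trees of $G^\circ$ rooted at inputs. The *contact graph* of a forest has the trees as its vertices, two being adjacent if an arc of $G$ joins them.

A *parity circuit* selects $k$ inputs, and at most two entering arcs for each non-input vertex. The selected inputs carry variables $x_1,\dots,x_k$ over $\mathbb F_2$, and the other inputs carry zero. Every other vertex carries the sum of the values at the tails of its selected arcs.

**Definition 2.** Let $k\geq2$. An *obstruction of order $k$* is one of the following:

- **(O1)** a linkage of $k$ paths that end at in-neighbours of a common vertex of $G$;
- **(O2)** a forest whose contact graph has treewidth at least $k$;
- **(O3)** a parity circuit with $k$ selected inputs in which every $x_i+x_j$, for $i<j$, is carried by some vertex.

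The network is *$k$-tame* if it has no such obstruction.

**Example 2.** The third obstruction cannot be omitted. Direct the $m\times m$ grid downwards and to the right, and put each top vertex on a 2-cycle with a new partner. The network has in-degree at most two. Its contact graphs are outerplanar, since all inputs lie on the outer face. So it has no (O1) or (O2) of order three.

Now consider the sets consisting of a column, its 2-cycle, and the part of one row to the right of that column. They intersect pairwise, so one bag meets them all. A guard of this bag must meet every such set, and hence the guard-width is at least $m$.

We will show that tame networks have small separators. The difficulty is that different linkages may cross. We first show that very many crossings yield (O2) or (O3), and then that few crossings can be resolved. We put

$$\lambda=\lceil\log n\rceil+1,\qquad r=128k^2\lambda,\qquad s=256kr\lambda,\qquad L=2^{16}\lambda^2s^6 .$$

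### 4.1 Parity Circuits

Crossing linkages in acyclic digraphs can be turned into grids by Ramsey arguments [21]. To keep our bounds polynomial, we look for a circuit directly, by following the growth of a set of matrices. The passage from generators to short words below is the local expansion argument of Babai and Szegedy [2].

**Lemma 2.** *Let $P$ be a linkage of at most $s$ paths. Suppose that $G^\circ$ has $T\geq7s^6$ paths with pairwise disjoint spans, each meeting at least $k^2$ paths of $P$. Then $G$ has an obstruction (O3) of order $k$.*

*Proof.* Call the paths of $P$ *wires*, and order the other paths $R_1,\dots,R_T$ by time. A *rung* is a subpath of some $R_t$ that joins two different wires and has no inner vertex on a wire. The rungs are linearly ordered, each ending no later than the next begins.

Select all arcs of the wires and of an arbitrary set of rungs. A rung from wire $i$ to wire $j$ adds the current value of $i$ to that of $j$. Let $e_{ij}$ be the matrix of this operation. The map from the first to the last vertices of the wires is the product of these matrices, with later factors on the left.

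Let $\mathcal A_t$ be the set of products obtainable from the rungs of $R_1,\dots,R_t$. Let $\mathcal B_t$ be the corresponding set for $R_t,\dots,R_T$. These sets contain the identity and have fewer than $2^{s^2}$ elements. The first sequence increases and the second decreases.

Put $\delta=1/(3s^4)$. As $(1+\delta)^{1/\delta}\geq2$, each sequence changes in size by a factor above $1+\delta$ at most $3s^6$ times. Thus there is a $t$ such that, with $\mathcal A=\mathcal A_{t-1}$ and $\mathcal B=\mathcal B_{t+1}$, the matrix $e$ of every rung of $R_t$ satisfies

$$|e\mathcal A\setminus\mathcal A|\leq\delta|\mathcal A|,\qquad |\mathcal Be\setminus\mathcal B|\leq\delta|\mathcal B|. \tag{1}$$

Order the wires met by $R_t$ by first visit. Let $X$ consist of the first $k$, and $Y$ of the next $\binom k2$. Let $\mathcal H$ be the group of matrices $1+M$ with $M$ supported on rows $Y$ and columns $X$.

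For distinct $i,l,j$ we have $e_{ij}=e_{il}e_{lj}e_{il}e_{lj}$. Every $i\in X$ reaches every $j\in Y$ in the digraph that the rungs of $R_t$ define on the wires. By repeatedly halving a simple path from $i$ to $j$, we write $e_{ij}$ as a word of length at most $4^{\lceil\log s\rceil}\leq4s^2$ in the matrices of these rungs. Since $|X||Y|\leq s^2/4$, every $h\in\mathcal H$ is such a word of length at most $s^4$. Summing (1) along the word gives

$$|h\mathcal A\setminus\mathcal A|\leq|\mathcal A|/3,\qquad|\mathcal Bh\setminus\mathcal B|\leq|\mathcal B|/3 .$$

By averaging, some $A\in\mathcal A$ satisfies $hA\in\mathcal A$ for at least two thirds of all $h\in\mathcal H$. Likewise, some $B\in\mathcal B$ satisfies $Bh\in\mathcal B$ for at least two thirds of them. Hence every $h\in\mathcal H$ factors as $h_2h_1$ with $h_1A\in\mathcal A$ and $Bh_2\in\mathcal B$. So *every* matrix $B(1+M)A$ is realized by some set of rungs.

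As $A$ and $B$ are invertible, there are sets $I$ and $J$ of wires for which the square submatrices $A_{X,I}$ and $B_{J,Y}$ are invertible. The submatrix of $B(1+M)A$ on rows $J$ and columns $I$ is

$$(BA)_{J,I}+B_{J,Y}\,M_{Y,X}\,A_{X,I}.$$

It ranges over all $\binom k2\times k$ matrices. Select the inputs of the wires in $I$, and choose $M$ so that the rows of this submatrix are the forms $x_i+x_j$. ∎

### 4.2 Crossing Linkages

**Lemma 3.** *Let $P$ and $Q$ be linkages in a $k$-tame network. Any family of disjoint subpaths of paths in $P$, each meeting at least $r$ paths of $Q$, has at most $L(|P|+|Q|)$ members.*

*Proof.* Cut every path of either linkage into *phases*, ending a phase as soon as it has met $r$ paths of the other linkage. Such a phase is *complete*, and only the last phase of a path can be incomplete. Every member of the family contains the end of a complete phase of $P$.

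Let $N$ be the number of complete phases in both linkages, and let $m=|P|+|Q|$. It suffices to refute $N>Lm$. Assume this inequality, so that there are at most $2N$ phases. We will find the wires and paths required by Lemma 2.

*Step 1: choosing which linkage supplies the wires.* A *link* is a pair $(g,Y)$, where $g$ is a phase and $Y$ is a path of the other linkage, such that $g$ meets a phase of $Y$ whose span is at least as long as that of $g$.

At least $rN/2$ pairs of phases from opposite linkages intersect, and each pair gives a link. A link $(g,Y)$ arises from at most two pairs. Indeed, if three phases of $Y$ meet $g$, the span of the middle one lies strictly inside that of $g$. So there are at least $rN/4$ links. The situation is symmetric in $P$ and $Q$, so we may assume that at least $rN/8$ links have $Y\in P$. We consider only these.

*Step 2: making the loads uniform.* The *load* of $Y\in P$ is the number of phases of $Q$ that meet it. Each load is at most $n$, and their sum is at most $2rN$. Paths of load below $rL/16$ account for fewer than $rN/16$ links.

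Group the other paths by powers of two. We obtain a number $\ell>rL/32$ and a set $P'\subseteq P$ of paths with loads in $[\ell,2\ell)$ that accounts for at least $rN/(16\lambda)$ links. Note that $|P'|\leq2rN/\ell$.

*Step 3: restricting to few wires.* Extend $P'$ to a forest as follows. Whenever a vertex outside $P'$ comes after some vertex of $P'$ on a path of $Q$, attach it to its predecessor on that path. This gives one tree for each path of $P'$. The paths of $P'$ met by any one phase of $Q$ form a connected set in the contact graph.

By tameness, the contact graph has treewidth less than $k$. Delete a set $Z$ of at most $k|P'|/s$ of its vertices so that all components have size at most $s$. Call a phase of $Q$ *good* if it meets no path of $Z$ and at least $k^2$ paths of $P'$.

At most $2\ell|Z|\leq N/(64\lambda)$ phases meet a path of $Z$, and each has at most $r$ links. Phases meeting fewer than $k^2$ paths of $P'$ have at most $2Nk^2=rN/(64\lambda)$ links to $P'$ in total. Good phases thus have at least $rN/(32\lambda)$ links to $P'$. Some $Y\in P'$ is therefore linked to a set $\mathcal R$ of good phases with

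$$|\mathcal R|\geq\frac{\ell}{64\lambda}>\frac{rL}{2048\lambda}.$$

Each phase in $\mathcal R$ meets at least $k^2$ of the at most $s$ paths in the component of $Y$.

*Step 4: separating the phases in time.* Fix a time $\tau$, and suppose that the span of $g\in\mathcal R$ contains $\tau$. Then $g$ meets a phase $h$ of $Y$ whose span $[a,b]$ is at distance at most $b-a$ from $\tau$. If $a>\tau$, this means $b-\tau\geq2(a-\tau)$.

The spans of the phases of $Y$ are disjoint. Hence at most $\lambda$ such phases $h$ lie after $\tau$, and likewise at most $\lambda$ lie before it. At most one contains $\tau$. Each $h$ meets at most $r$ paths of $Q$, and each of these has at most one phase whose span contains $\tau$. So $\tau$ lies in at most $3r\lambda$ spans of $\mathcal R$.

Greedy colouring of these intervals gives at least $|\mathcal R|/(3r\lambda)>7s^6$ phases with disjoint spans. Lemma 2, applied to the paths in the component of $Y$, contradicts tameness. ∎

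### 4.3 Merging Forests

Call a forest *thin* if each of its trees is the union of at most three fed paths. Every linkage is a thin forest.

**Lemma 4.** *There is a number $b=(k\lambda)^{O(1)}$ with the following property. For any thin forests $F_1,F_2$ in a $k$-tame network, there is a forest covering the vertices of both in which each tree meets at most $b$ trees of $F_1$ and $F_2$ in total.*

*Proof.* Number the at most three paths of each tree. Partition each tree of $F_1$ into at most three *tracks*, the $j$-th being the part of its $j$-th path that is not on an earlier one. Cut each track into consecutive *blocks*. Each block meets exactly $3r$ trees of $F_2$, except that the last may meet fewer.

Mark the following vertices:

- the first vertex of each block;
- for each block and each tree of $F_2$ meeting it, their first common vertex;
- the roots of $F_2$.

A root that lies in a block is its first vertex, so a block has at most $3r+1$ marks.

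Let $G'$ be the union of $F_1$ and $F_2$, without those arcs that belong only to $F_2$ and end at an unmarked vertex of $F_1$. A path of $G'$ can then enter a block only at a mark.

For a tree $Y$ of $F_2$, let $Y^+$ be the union of $Y$ and the blocks it meets. Every vertex lies in at most $3r$ of these sets. Moreover, each $v\in Y$ is reachable in $G'$ from the root of $Y$ within $Y^+$. This follows by induction on time: if the arc from the parent of $v$ was removed, then $v$ is reached along its block from an earlier vertex of $Y$.

We now verify the hypothesis of Proposition 2. Let $S\subseteq V(G')$, and let $X\supseteq S$ consist of the vertices of $G'$ that are not reachable from an input in $G'-S$. At most $|S|$ trees of $F_1$ meet $X$. By the previous paragraph, at most $3r|S|$ trees of $F_2$ meet $X$.

Consider a block contained in $X$ that is not last on its track. It meets $3r$ of these trees of $F_2$, and so it meets $r$ of their paths that have the same number. Apply Lemma 3 to each of the nine pairs of path numbers, using only trees that meet $X$. There are at most $9L(1+3r)|S|\leq36rL|S|$ such blocks.

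If a block meets $X$ but not $S$, its first vertex lies in $X\setminus S$. Then it is first on its track, or the preceding block meets $S$, or the preceding block is contained in $X$. In total, at most $(36rL+5)|S|$ blocks meet $X$. A mark outside the blocks is a root, and lies in $X$ only if it lies in $S$. Thus $X$ contains at most $\Lambda|S|$ marks, where

$$\Lambda=(3r+1)(36rL+5)+1 .$$

By the max-flow min-cut theorem, the inputs can send one unit to each mark in $G'$ under vertex capacities $\Lambda$. Proposition 2 gives a forest in $G'$ that covers all marks and has at most $\Lambda\lambda$ marks per tree. A tree that meets a block contains one of its marks, so each tree meets at most $\Lambda\lambda$ blocks.

Attach every uncovered vertex of a block to its predecessor in that block. Then attach every remaining vertex of $F_2$ to its parent in $F_2$. Neither step changes which blocks a tree meets.

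Let a resulting tree $T$ meet a tree $Y$ of $F_2$, and follow $T$ backwards from a common vertex. We stay in $Y$ until we reach a block or the root of $T$. Hence $Y$ meets one of the blocks met by $T$, or contains the root of $T$. So $b=(3r+1)\Lambda\lambda+1$ suffices. ∎

### 4.4 Separators

A nonempty set $K\subseteq V(G)$ is *live* if it is connected in $G$ and each of its vertices is the end of a fed path inside $K$. A live set is *thin* if it is the vertex set of a thin forest.

**Lemma 5.**

1. *Any one, two or three vertices of a live set lie in a thin live subset.*
2. *In a $k$-tame network, take two families, each consisting of pairwise disjoint thin live sets. Their bipartite intersection graph has treewidth less than $kb$.*

*Proof.* (1) Span the live set by a forest, letting each non-input vertex choose an in-neighbour in the set. The contact graph is connected. Take a minimal subtree of it that includes the trees containing the given vertices, and represent each of its edges by an arc.

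At any tree, the incident edges lead towards different given vertices. So the given vertices in that tree and the ends of representing arcs in it number at most three. Keep only the paths from the root to these vertices.

(2) Each family is spanned by a thin forest. Merge the two forests by Lemma 4, and take a tree decomposition of the new contact graph with bags of size at most $k$. Replace each tree in each bag by the at most $b$ sets it meets. Every set meets a connected collection of trees, and intersecting sets meet a common tree. The result is a tree decomposition of the intersection graph. ∎

The next proof uses a doubled digraph, as in the trek separation theorem [24]. It also uses the idea of Reed and Wood [22] of choosing disjoint representatives from sparsely intersecting families.

**Lemma 6.** *There is a number $q=(k\lambda)^{O(1)}$ with the following property. For any nonnegative weights on the vertices of a $k$-tame network, some set of at most $q$ vertices meets every live set that has more than half of the total weight.*

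*Proof.* Fix a graph $\Omega$ of maximum degree three and treewidth at least $kb$, namely a wall with $h=O(k^2b^2)$ vertices. Put

$$M=4kbh^2,\qquad p=bM,\qquad q=2ph,$$

and suppose that no set as claimed exists.

The maximal live sets avoiding a set $S$ are pairwise disjoint. Let $\beta(S)$ be the one with more than half of the weight, or the empty set if there is none. Enlarging $S$ can only shrink $\beta(S)$. Define the *order* of a vertex set $A$ as the least size of a set $S$ with $\beta(S)\cap A=\emptyset$. Order is monotone and subadditive, and a single vertex has order at most one. By our supposition, $\beta(S)$ has order at least $q-|S|$.

*Step 1: disjoint sets of large order.* Every live set $K$ of order at least $p$ has a live subset of order between $p$ and $2p$. If some fed path in $K$ has order at least $p$, take its shortest prefix of order $p$. Otherwise, start from a fed path in $K$, and repeatedly add a fed path in $K$ that ends at a neighbour of the current set. Each step raises the order by less than $p$, and we stop when it reaches $p$.

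We can therefore choose live sets $K_1,\dots,K_h$ of order at least $p$, and sets $S_i$ of size at most $2p$, such that

$$K_i\subseteq\beta(S_1\cup\dots\cup S_{i-1}),\qquad K_i\cap\beta(S_i)=\emptyset .$$

The sets $K_i$ are pairwise disjoint.

*Step 2: many disjoint connections.* Let $i\neq j$. We claim that there are $M$ disjoint thin live sets meeting both $K_i$ and $K_j$.

Form a digraph $H$ with two vertices $v^-$ and $v^+$ for each $v\in V(G)$, and with these arcs:

- $u^+\to v^+$ and $v^-\to u^-$ for each arc $u\to v$ of $G^\circ$;
- $v^-\to v^+$ for each input $v$;
- $u^+\to v^-$ whenever $u$ and $v$ are adjacent in $G$.

If a live set contains $u$ and $v$, then $H$ has a path from $u^-$ to $v^+$ using only copies of its vertices. For $|S|<p$, the set $\beta(S)$ meets both $K_i$ and $K_j$. By Menger's theorem, $H$ thus has $p$ disjoint paths from $K_i^-$ to $K_j^+$.

On these paths, the maximal runs of plus vertices form a linkage in $G$. So do the maximal runs of minus vertices, read backwards. Merge the two linkages by Lemma 4. The $p$ paths project to connected sets of $G$, and each new tree meets at most $b$ of them.

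In the new contact graph, fewer than $M$ vertices therefore cannot separate the trees meeting $K_i$ from those meeting $K_j$. Menger's theorem gives $M$ disjoint paths between these two sets of trees. The union of the trees on each path is live, and Lemma 5(1) makes it thin. This proves the claim.

*Step 3: embedding the wall.* Identify $V(\Omega)$ with $\{1,\dots,h\}$. For each edge $ij$, take the family from Step 2 and choose one member uniformly at random, independently for different edges.

By Lemma 5(2), two families have at most $2kbM$ intersecting pairs. Their chosen members thus intersect with probability at most $2kb/M$. There are fewer than $2h^2$ pairs of edges, so some outcome makes all chosen sets disjoint.

Finally, use Lemma 5(1) to shrink each $K_i$ to a thin live set that still meets the at most three sets chosen for the edges at $i$. We now have two families of disjoint thin live sets whose intersection graph contains a subdivision of $\Omega$. This contradicts Lemma 5(2). ∎

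We are ready for the structure theorem.

**Theorem 2.** *There is a constant $c_0$ such that, for every digraph $D$ and every $k\geq2$ with*

$$\mathrm{gw}(D)>\sigma(D)\,(k\log n)^{c_0},$$

*the network of $D$ has an obstruction of order $k$.*

*Proof.* Suppose that $G$ is $k$-tame, and let $W\subseteq V(D)$. Weight each vertex of $G$ by the number of vertices of $W$ it represents, and take $Z$ from Lemma 6.

Since (O1) is absent, Menger's theorem gives for each $v\in Z$ a set of fewer than $k$ vertices meeting all fed paths to the in-neighbours of $v$. Add these sets to $Z$ to obtain $Z_1$. Let $Z^*\subseteq V(D)$ be the preimage of $Z_1$, so that $|Z^*|\leq\sigma kq$. We show that $Z^*$ is balanced for $W$.

Every cycle of $D$ meets a source cycle. Hence the image of each vertex of $U(Z^*)$ is reachable from an input in $G-Z_1$. Starting from the last input on the way, we see that it is the end of a fed path avoiding $Z_1$. In particular, it lies in a maximal live set avoiding $Z$.

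Let $u,u'\in U(Z^*)$ be adjacent in the moral graph. Their images are equal, or adjacent, or have a common out-neighbour $v$ in $G$. In the last case $v\notin Z$ by the choice of $Z_1$, and so $v$ is also the end of a fed path avoiding $Z$. In every case, the two images lie in the same maximal live set avoiding $Z$.

Each $Z^*$-component thus maps into one such set and contains at most half of $W$. Lemma 1 gives $\mathrm{gw}(D)\leq3\sigma kq+3$. ∎

## 5 Hardness Results

Each of the three obstructions can express independent sets.

**Theorem 3.** *There are a constant $c$ and a polynomial-time algorithm with the following property. Let $N\geq2$ and*

$$\mathrm{gw}(D)\geq(\sigma(D)\,N\log n)^c .$$

*Given $D$ and an advice string of length $n^{O(1)}$ that depends only on $D$ and $N$, the algorithm turns every planar graph $\Gamma$ on at most $N$ vertices into a weighted program over $D$ and an integer $t$. The minimum weight of an answer set of this program is $t-\alpha(\Gamma)$.*

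*Proof.* Choose $k=(\sigma N)^{O(1)}$ such that $k>\sigma N$ and treewidth $k$ forces the grid that Proposition 1 needs for $N$-vertex planar graphs. For a sufficiently large constant $c$, Theorem 2 gives an obstruction of order $k$. The advice consists of the source cycles, the obstruction and, in case (O2), a model of the grid.

Write each source cycle as $a_1,\dots,a_m$, and call $a_1$ *flipped*. Let $y_v$ be the truth value of $\neg v$ if $v$ is flipped, and the truth value of $v$ otherwise. An integer linear objective in the $y_v$ is given by atom weights up to an additive constant, which accounts for $t$. The rules

$$a_1\leftarrow\neg a_m,\qquad a_2\leftarrow\neg a_1,\qquad a_{j+1}\leftarrow a_j\quad(2\leq j<m)$$

have two answer sets, in which $y$ is constantly $0$ or constantly $1$ on the cycle. They provide a *free bit*. Acyclic definitions on top of free bits give exactly one answer set for each choice of the bits [18].

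*Case (O1).* Discard the path through the common vertex, if there is one. At least $\sigma N$ paths remain, so the ends of $N$ of them have arcs to a single vertex $v$ of $D$. Put a free bit $x_i$ at the start of each of these paths and copy it along the path. For each edge $ij$ of $\Gamma$, add a rule that derives $v$ when $x_i=x_j=1$. The objective

$$(N+1)[v\text{ is true}]-\sum_{i\in V(\Gamma)}x_i$$

has minimum $-\alpha(\Gamma)$.

*Case (O3).* Use free bits for the selected inputs, and omit arcs from the other inputs. Each gate of the circuit is defined by at most two rules. Since $x_i+x_j-(x_i\oplus x_j)=2x_ix_j$ over the integers, we can express the objective

$$\sum_{ij\in E(\Gamma)}2x_ix_j-\sum_{i\in V(\Gamma)}x_i .$$

If both ends of an edge have value $1$, setting one to $0$ lowers the objective. Its minimum is therefore $-\alpha(\Gamma)$.

*Case (O2).* Compute a minor model of $\Gamma$ in the contact graph. For $i\in V(\Gamma)$, let $K_i\subseteq V(D)$ be the preimage of the trees in its branch set. Let $E_i$ consist of

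- the arcs of the source cycles of these trees;
- one arc of $D$ for each arc of these trees;
- one arc of $D$ for each edge of a spanning tree of the branch set.

Then $(K_i,E_i)$ is connected, each of its vertices has an entering arc, and its only cycles are source cycles. For each edge $ij$ of $\Gamma$, choose an arc between $K_i$ and $K_j$ and call it a *conflict arc*.

For $v\in K_i$ we impose

$$y_v=\bigwedge_{(u,v)\in E_i}y_u\;\wedge\bigwedge_{(u,v)\text{ conflict arc}}\neg y_u . \tag{2}$$

If $v$ is not flipped, this takes one rule, whose body is the conjunction. If $v$ is flipped, it takes one rule per conjunct, whose body is the complementary literal. Choose any $v_i\in K_i$ and minimize

$$(N+1)\sum_i\sum_{(u,v)\in E_i}(y_u-y_v)\;-\;\sum_i y_{v_i}.$$

Every answer set satisfies (2), so all differences in the first sum are nonnegative. The objective is therefore positive unless $y$ is constant on every $K_i$. In that case the conflict arcs force $\{i:y_{v_i}=1\}$ to be independent, and the objective is minus its size.

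Conversely, an independent set defines such a vector $y$ satisfying (2), and hence a model of the program. We check that the reduct derives all its true atoms. A true flipped atom $a_1$ is derived from $a_1\leftarrow\neg a_m$. The positive body of any other true atom consists of true flipped atoms and of unflipped predecessors in $E_i$. As $E_i$ is acyclic on the unflipped vertices, these atoms are derived by induction. So the model is an answer set, and the minimum is $-\alpha(\Gamma)$. ∎

Combining this with the algorithm of Section 3 yields the dichotomy.

**Theorem 4.** *Let $\mathcal C$ be any class of digraphs with $\sigma(D)=\log^{O(1)}n$.*

1. *If $\mathrm{gw}(D)=\log^{O(1)}n$ on $\mathcal C$, then $\mathrm{OPT}(\mathcal C)$ is solvable in quasi-polynomial time. It is solvable in polynomial time if the guard-width is bounded.*
2. *If the guard-width is not polylogarithmic on $\mathcal C$ and (H) holds, then $\mathrm{OPT}(\mathcal C)$ is not solvable in quasi-polynomial time.*
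3. *If for every $m$ the class has a member with $m^{O(1)}$ vertices and guard-width at least $m$, then $\mathrm{OPT}(\mathcal C)$ is NP-hard under non-uniform polynomial-time reductions.*

*Proof.* Part (1) follows from Theorem 1.

For (2), suppose that some algorithm runs in time $2^{O(\log^a m)}$ on inputs of length $m$, where $a\geq1$. Take $\varepsilon$ from (H). For $D\in\mathcal C$, put $t=\lceil\log^{(a+1)/\varepsilon}n\rceil$. Then 3-SAT on $t$ variables reduces to planar independent set on $N=t^{O(1)}$ vertices.

The quantity $(\sigma N\log n)^c$ is polylogarithmic in $n$. By assumption, there are members of $\mathcal C$ of arbitrarily large size whose guard-width exceeds it. For each of them, hard-wire $D$ and the advice of Theorem 3. We obtain a circuit for 3-SAT on $t$ variables of size $2^{O(\log^a n)}$. This is less than $2^{t^\varepsilon}$ for infinitely many $t$, contradicting (H).

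For (3), given $N$, take the member for $m=N^{2c}$. For large $N$ it satisfies the hypothesis of Theorem 3, and its size is polynomial in $N$. ∎

### The Role of Weights

The dichotomy concerns optimization, and its lower bound does not carry over to the existence of answer sets. Take $m$ disjoint 2-cycles and distinguish one vertex on each. For every two distinguished vertices, add a sink with an arc from both. The distinguished vertices form a clique in the moral graph, so the guard-width is at least $m$. Nevertheless, deciding whether a program over this digraph has an answer set with prescribed values on given atoms is an instance of 2-SAT.

## 6 Conclusion

For dependency graphs whose cycles are all met by disjoint cycles of polylogarithmic length, we have shown under (H) that guard-width decides whether normal programs without constraints can be optimized in quasi-polynomial time. The dichotomy holds for every such class and with one Boolean atom per vertex. Behind it is an unconditional structure theorem, in which a parity circuit appears as an obstruction next to large fan-in and large treewidth.

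Several questions remain open. The first is whether the dependence on $\sigma(D)$ can be removed. A long cycle may be needed both as a source of choice and as a route for other signals, and our contraction of source cycles does not capture this. The second is whether the circuit of Lemma 2 can be found in polynomial time, which would be a step towards uniform reductions. The third is to find the corresponding measure for the existence of answer sets, which has to account for 2-SAT.
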